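\documentclass[12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ms}[1]{{\mathscr #1}}
\newcommand{\ustar}{u^{\star}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\hstar}{h^{\star}}
\newcommand{\hhat}{\hat{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title[A Short Proof of Physics-informed Error Rates]{A Short Proof and a Correction of the Small-ball Error Rates for Physics-informed Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marcondes bounded the error of least squares with a physics-informed penalty by the local Rademacher complexities of a sub-level set of the penalty. We give a short proof that inspects one point of the segment joining the target to the estimator and uses only textbook inequalities. The original proof quotes a multiplier estimate that can fail, and we show by two examples that the theorem is false in its printed generality. We prove it, with better constants in the conclusion, whenever that estimate holds and whenever the residual is conditionally symmetric. For arbitrary residuals we prove it after adding a median term to the rate and doubling one constant in the condition on the penalty parameter. Neither change can be omitted.
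\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, in which $X$ has law $\mu$ on $\Omega\subset\mathbb{R}^d$ and $Y=\ustar(X)+e$. The noise $e$ is centred, square integrable and independent of $X$. The function $\ustar$ is known to solve $\ms{D}\ustar=g$, for a linear differential operator $\ms{D}$ with values in $L_2(\mu)$. Write $\norm{\cdot}$ for the norm of $L_2(\mu)$. Given a class $\ms{H}$ and $\lambda>0$, a \textit{physics-informed estimator} $\hhat$ is any minimiser over $\ms{H}$ of
\[
L_{n,\Psi}(h)=L_n(h)+\lambda\Psi(h)\coloneqq\frac1n\sum_{i=1}^n(h(X_i)-Y_i)^2+\lambda\norm{\ms{D}h-g}^2 .
\]
The main theorem of Marcondes \cite[Theorem~2.4]{Mar} asserts that $\hhat$ is likely to fall in a sub-level set of $\Psi$, and that the complexity of this set governs its error. We address two questions about it:
\begin{itemize}
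\item[] \textbf{(A):} \textit{Is there a direct proof, which does not go through the theory of unpenalized least squares?}
\item[] \textbf{(B):} \textit{What does the theorem require of the noise?}
\end{itemize}

\subsection{Small-ball method and localisation by convexity}

The proof in \cite{Mar} follows Lecu\'e and Mendelson \cite{LM}. It starts from two estimates, uniform over all scales, which are quoted from \cite{Men15} in the form of \cite[Theorem~1.6]{LM}. It then rules out a level set of $\Psi$, expands $\Psi$ along rays to rule out the exterior of that set, and finally locates $\hhat$ in the interior.

The devices we use instead are known. Passing to a convex combination of the estimator and the target is an argument of van de Geer \cite{vdG}. The closest version of it is that of Chinot \cite{Chi}, who localises in the norm and in the penalty at once, for Lipschitz losses, convex classes and even penalties with a quasi-triangle inequality. Our bound on the quadratic process follows the scheme of \cite{KM,Men15}, applied to a truncated square as in \cite[Chapter~14]{Wai}. Our bound on the multiplier process is a one-sided form of symmetrisation in probability \cite[Lemma~2.3.7]{VW}. That this symmetrisation needs a side condition is classical: it is mentioned in \cite[Section~3]{LM}, and a variance term serves this purpose in \cite{Men18}.

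\subsection{Main contributions}

\begin{itemize}
\item Regarding \textbf{(A)}, we replace the exclusion steps of \cite{Mar} by one convexity inequality at one point (Lemma \ref{segment}). This needs only one-sided estimates at a single radius, which we prove in a paragraph each. The proof uses no result of \cite{LM,Mar,Men15}.
\item Regarding \textbf{(B)}, we show that the printed statement of \cite[Theorem~2.4]{Mar} is false, so we cannot prove it verbatim. The fault lies in the quoted multiplier estimate. Theorem \ref{main} contains the full statement whenever that estimate is valid, and a corrected statement for all distributions.
\end{itemize}

\subsection{Paper structure}

Section \ref{SecRates} states the theorem and Section \ref{SecEx} gives the counterexamples. Sections \ref{SecExt} and \ref{SecFinal} discuss its scope. The proof is in Section \ref{SecProof}, which depends only on Section \ref{SecRates}.

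\section{Error rates for physics-informed estimators}
\label{SecRates}

The setting is that of \cite{Mar}, including the convention that questions of measurability are left aside. The only new object is the radius $r_0$.

\subsection{Small-ball property and reference target}

Let $\ms{F}$ be the closed convex hull of $\ms{H}$ in $L_2(\mu)$, assumed to lie in the domain of $\ms{D}$. Let $\fstar$ minimise $L(f)=\E(f(X)-Y)^2$ over $\ms{F}$. Fix a reference function $\hstar\in\ms{H}$; in \cite{Mar} it is a near-minimiser of $L$, but any choice is allowed here. Put
\[
\Delta_L=L(\hstar)-L(\fstar)\geq0,\qquad \Delta_\Psi=\Psi(\hstar)-\Psi(\fstar),\qquad \Psi_{\ms{H}}=\inf_{h\in\ms{H}}\Psi(h).
\]

\begin{assumption}
\label{sb}
For some $\kappa>0$ and $\epsilon\in(0,1]$, every difference $v$ of two functions of $\ms{F}$ satisfies $Pr(|v(X)|\geq\kappa\norm{v})\geq\epsilon$.
\end{assumption}

\begin{assumption}
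\label{conc}
The numbers $d_n\geq0$ and $\delta'\in[0,1)$ are such that $L_n(\hstar)-L_n(\fstar)\leq\Delta_L+d_n$ with probability at least $1-\delta'$.
\end{assumption}

Throughout, we abbreviate $\omega=\kappa^2\epsilon$.

\subsection{Excess loss}

Let $\xi=\fstar(X)-Y$ be the residual and let $P_n$ denote the sample mean. For $f\in\ms{F}$ and $v=f-\fstar$,
\begin{equation}
\label{excess}
P_n\cL_f\coloneqq L_n(f)-L_n(\fstar)=P_nv^2+2P_n\xi v\qquad\text{and}\qquad\E\xi v\geq0 .
\end{equation}
The inequality is the first-order condition for $\fstar$ to minimise $L$ on the convex set $\ms{F}$.

\subsection{Local Rademacher complexities}

Fix $\delta\in(0,1)$ and $\rho>\max\{0,-\Delta_\Psi\}$, and let
\[
V=\{f-\fstar: f\in\ms{F},\ \Psi(f)-\Psi(\hstar)\leq\rho\},\qquad V_s=\{v\in V:\norm{v}\leq s\}.
\]
Write $R_nw=\frac1n\sum_i\varepsilon_iw(X_i,Y_i)$, with independent uniform signs $\varepsilon_i$ that are independent of the sample.

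\begin{definition}
The radii $r_Q$, $r_M$ and $r_0$ are the infima of the $s>0$ for which, respectively,
\begin{align}
\label{Q}&\E\sup_{v\in V_s}|R_nv|\leq\kappa\epsilon s/32,\\
\label{M}&Pr\Big(\sup_{v\in V_s}|R_n\xi v|\leq\omega s^2/80\Big)\geq1-\delta/4,\\
\label{Med}&Pr\big(P_n\xi v\geq-\omega s^2/160\big)\geq1/2\quad\text{for each fixed }v\in V_s.
\end{align}
\end{definition}

The set $V$ is convex and contains $0$, so $V_{s'}\subset(s'/s)V_s$ when $s'\geq s$. Hence each condition holds for every $s$ larger than its radius.

The first two radii are $r_Q(\rho)$ and $r_M(\rho)$ of \cite{Mar}. The third concerns the median of one function at a time and carries no complexity. For instance, if $\E[\xi^2\mid X]\leq\bar\sigma^2$, then $P_n\xi v$ has non-negative mean and standard deviation at most $\bar\sigma s/\sqrt n$. A median is within one standard deviation of the mean, so
\begin{equation}
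\label{r0}
r_0\leq\frac{160\,\bar\sigma}{\omega\sqrt n}.
\end{equation}

\subsection{Statement of main result}

The proof in \cite{Mar} takes from \cite[Theorem~1.6]{LM} the claim that, for $r\geq r_M$, with high probability,
\begin{equation}
\label{quoted}
|P_n\xi v-\E\xi v|\leq\frac{\omega}{64}\max\{\norm{v}^2,r^2\}\quad\text{for all }v\in V.
\end{equation}
Case (a) below grants this claim. Cases (b) and (c) do not use it.

\begin{theorem}
\label{main}
Let Assumptions \ref{sb} and \ref{conc} hold, let $r\geq\max\{r_Q,r_M\}$, and let
\begin{equation}
\label{lambda}
\lambda\big(\rho+\min\{\Delta_\Psi,0\}\big)>c\,\kappa^2\epsilon\,r^2+\Delta_L+d_n .
\end{equation}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $c=1/32$ and \eqref{quoted} has probability at least $1-\delta$;
\item[(b)] $c=1/32$ and the law of $\xi$ given $X$ is symmetric about zero;
\item[(c)] $c=1/16$ and $r\geq r_0$.
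\end{itemize}
Then, with probability at least $1-\delta-\delta'-\exp(-n\epsilon^2/2)$, we have $\Psi(\hhat)-\Psi(\hstar)\leq\rho$ and
\begin{equation}
\label{bound}
\norm{\hhat-\fstar}\leq\max\left\{r,\left[\frac{4}{\kappa^2\epsilon}\Big(\lambda\big(\Psi(\hstar)-\Psi_{\ms{H}}\big)+\Delta_L+d_n\Big)\right]^{1/2}\right\}.
\end{equation}
When $\fstar\in\ms{H}$, this applies with $\hstar=\fstar$ and $\Delta_L=\Delta_\Psi=d_n=\delta'=0$.
\end{theorem}

The statement printed in \cite{Mar} has $c=1/32$ and none of the further conditions in (a)--(c). Its conclusion is slightly weaker: it has $32$ instead of $4$ in \eqref{bound}, and a factor $2$ in front of the exponential.

\section{Statistical effect of asymmetric residuals}
\label{SecEx}

Case (c) differs from the printed hypotheses in two ways, and we show that the printed conclusion fails if either change is dropped. In both examples $\ms{H}$ is closed and convex, $\hstar=\fstar=0$, $\Psi(\hstar)=\Psi_{\ms{H}}$, $\delta=1/2$ and $d_n=\delta'=0$.

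\subsection{The radius $r_0$ cannot be omitted}
\label{Ex1}

Let $X$ be uniform on $(0,1)$, let $\ms{H}$ consist of the constant functions, and take $\ms{D}=d/dx$ and $\ustar=g=0$. Then $\kappa=\epsilon=1$, the penalty vanishes on $\ms{H}$, and $\hhat$ is the sample mean of the $Y_i$ for every $\lambda$. Fix $n>320^2$ and take the centred noise
\[
e=1-16n\ \text{ with probability }\frac1{16n},\qquad e=1\ \text{ otherwise}.
\]

Let $\bar\varepsilon=\frac1n\sum_i\varepsilon_i$. As $\E|\bar\varepsilon|\leq n^{-1/2}\leq1/32$, we have $r_Q=0$. Each of the events $\{Y_1=\dots=Y_n=1\}$ and $\{|\bar\varepsilon|\leq4/\sqrt n\}$ has probability at least $15/16$. On their intersection, $\sup_{V_s}|R_n\xi v|\leq4s/\sqrt n$. Therefore $r_M\leq320/\sqrt n$.

For large $\lambda$, the printed theorem thus claims that $\norm{\hhat}\leq320/\sqrt n<1$ with probability at least $1/2-2\exp(-n/2)$. But $\hhat=1$ with probability at least $15/16$.

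Since $n$ is arbitrary, no change of absolute constants repairs this. The example also contradicts \cite[Theorem~1.6]{LM} and, for $n>640^2$, the arXiv formulation of \cite[Theorem~3.1]{Men15}.

\subsection{The constant $1/32$ cannot be kept}

Let $X$ have $d$ independent coordinates, each equal to $3$ with probability $1/4$ and to $-1$ otherwise. They have mean $0$, variance $3$ and fourth moment $21$. So every $h_w=\langle w,\cdot\rangle$ satisfies $\E h_w^4\leq3\norm{h_w}^4$, and the Paley--Zygmund inequality gives Assumption \ref{sb} for linear functions with $\kappa=1/2$ and $\epsilon=3/16$. Take $n=200$, $\ustar=1$, $e=0$ and
\[
\ms{H}=\{h_w:w\in[0,\infty)^d\},\qquad\ms{D}h=\sum_{j=1}^d(1+x_j)\partial_jh-h,\qquad g=-1 .
\]
Then $\ms{D}\ustar=g$, $\fstar=0$, $\xi=-1$ and $\Psi(h_w)=(1+|w|_1)^2$. For a small $\beta\in(0,1/47)$ put
\[
\rho=(1+\beta)^2-1,\qquad r^2=176\beta/\omega,\qquad\lambda=11/4,
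\]
so that $V=\{h_w\in\ms{H}:|w|_1\leq\beta\}$.

Every coordinate of $X$ equals $1\pm2$, whence $\sup_V|R_nv|\leq\beta(2+|\bar\varepsilon|)$. Chebyshev's inequality gives $Pr(|\bar\varepsilon|>1/5)\leq1/8$, and $\omega r^2/80=11\beta/5$, so $r\geq r_M$. If $\beta$ is small enough, independently of $d$, then $3\beta\leq\kappa\epsilon r/32$, so $r\geq r_Q$. For $v\in V$, the variable $P_n\xi v$ is centred with standard deviation at most $\beta\sqrt{3/n}<\omega r^2/160$, so $r\geq r_0$. Finally, $\lambda\rho>11\beta/2=\omega r^2/32$. The printed theorem therefore claims that $\hhat\in V$ with probability greater than $0.4$.

Now choose $d$ so large that, with probability at least $0.9$, some coordinate equals $3$ at all $n$ sample points. On this event, for $m\leq1/3$,
\[
\min\{L_{n,\Psi}(h_w):h_w\in\ms{H},\ |w|_1=m\}=(1-3m)^2+\tfrac{11}{4}(1+m)^2 .
\]
The right-hand side is strictly decreasing on $[0,1/47]$. Hence $\hhat\notin V$ with probability at least $0.9$.

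\section{Extensions and limitations}
\label{SecExt}

The proof needs only that $\Psi$ is convex, continuous along segments from $\fstar$ and bounded below on $\ms{H}$. This is the generality of \cite[Remark~2.5]{Mar}. The pair $(X,Y)$ may have any law with $\E Y^2<\infty$, and $\hhat$ may be any function in $\ms{H}$ with $L_{n,\Psi}(\hhat)\leq L_{n,\Psi}(\hstar)$.

The finite-dimensional rates of \cite[Section~3.1]{Mar} are not affected by the counterexamples. The computation behind them \cite[Lemma~6.3]{Mar} uses the random signs only through the identity $\E(R_n\xi\psi)^2=\E(\xi\psi)^2/n$ for fixed functions $\psi$. The same quantity bounds the variance of $P_n\xi\psi$. That computation therefore gives \eqref{quoted} for the radii used there, and case (a) applies.

\subsection{Limitations}

Case (b) covers symmetric noise $e$ when $\ustar\in\ms{F}$. If $\ustar\notin\ms{F}$, the residual is not conditionally centred, and one must use (a) or (c). We do not claim that $1/16$ is the best constant in (c).

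\section{Final remarks}
\label{SecFinal}

The differential equation enters these rates only through the convexity of the penalty. The delicate point is the noise. Random signs erase a drift that is shared by the whole sample, as in Section \ref{Ex1}, while least squares follows that drift. The radius $r_0$ accounts for it, and by \eqref{r0} it is at most of parametric order when the conditional second moment of the residual is bounded.

\section{Proof of results}
\label{SecProof}

\subsection{One point on a segment}

The first lemma is deterministic.

\begin{lemma}
\label{segment}
Let $a,b,s>0$ and $\eta\geq0$ satisfy $\lambda\rho>as^2+\max\{\eta,-\lambda\Delta_\Psi\}$. Consider a sample for which $P_n\cL_{\hstar}\leq\eta$ and
\begin{itemize}
\item[(i)] $P_nv^2\geq(a+b)s^2$ for all $v\in V_s$ with $\norm{v}=s$;
\item[(ii)] $2P_n\xi v\geq-as^2$ for all $v\in V_s$.
\end{itemize}
Then $\Psi(\hhat)-\Psi(\hstar)<\rho$ and
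\[
\norm{\hhat-\fstar}^2\leq\max\left\{s^2,\ \frac{\lambda(\Psi(\hstar)-\Psi_{\ms{H}})+\eta}{b}\right\}.
\]
\end{lemma}

\begin{proof}
The function $G(f)=P_n\cL_f+\lambda(\Psi(f)-\Psi(\hstar))$ is convex on $\ms{F}$ and differs from $L_{n,\Psi}$ by a constant. Thus $G(\hhat)\leq G(\hstar)\leq\eta$, while $G(\fstar)=-\lambda\Delta_\Psi$.

By continuity, there is a largest $t\in[0,1]$ such that $v=t(\hhat-\fstar)$ belongs to $V_s$. Put $f=\fstar+v$. By \eqref{excess}, (ii) and convexity,
\[
-as^2+\lambda(\Psi(f)-\Psi(\hstar))\leq G(f)\leq\max\{\eta,-\lambda\Delta_\Psi\}<-as^2+\lambda\rho .
\]
So $\Psi(f)-\Psi(\hstar)<\rho$, and we are done if $t=1$.

If $t<1$, this strict inequality and the maximality of $t$ force $\norm{v}=s$. Then $t>0$, and (i) and (ii) give
\[
t^2P_n\cL_{\hhat}=P_nv^2+2tP_n\xi v\geq bs^2=bt^2\norm{\hhat-\fstar}^2 .
\]
Hence $b\norm{\hhat-\fstar}^2+\lambda(\Psi(\hhat)-\Psi(\hstar))\leq G(\hhat)\leq\eta<\lambda\rho$, which gives both claims.
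\end{proof}

\begin{remark}
For $s>r$, the two estimates quoted in \cite{Mar} imply (i) and (ii) with $a=b=\omega/32$, and these values yield exactly the printed constants. Lemma \ref{segment} thus replaces the argument of \cite[Section~6.1]{Mar}. The next two lemmas replace what is cited there.
\end{remark}

\subsection{Two estimates at a single radius}

We use two textbook facts \cite[Sections~6.1 and~11.3]{BLM}. The first is symmetrisation followed by contraction: if $\varphi$ is $K$-Lipschitz and $\varphi(0)=0$, then, for any class of integrable functions $v$,
\[
\E\sup_v\big(\E\varphi(v)-P_n\varphi(v)\big)\leq2\,\E\sup_vR_n\varphi(v)\leq2K\,\E\sup_vR_nv .
\]
The second is the bounded differences inequality: if a function $Z$ of the sample moves by at most $B/n$ when one observation is changed, then $Pr(Z>\E Z+Bu)\leq\exp(-2nu^2)$ for $u>0$.

\begin{lemma}
\label{quadratic}
Let Assumption \ref{sb} hold and let $s>r_Q$. With probability at least $1-\exp(-n\epsilon^2/2)$, every $v\in V_s$ with $\norm{v}=s$ satisfies $P_nv^2\geq3\omega s^2/8$.
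\end{lemma}

\begin{proof}
Let $\varphi(x)=\min\{x^2,\kappa^2s^2\}$ and $Z=\sup_{v\in V_s}(\E\varphi(v)-P_n\varphi(v))$. As $\varphi$ is $2\kappa s$-Lipschitz, \eqref{Q} gives $\E Z\leq4\kappa s\cdot\kappa\epsilon s/32=\omega s^2/8$. Bounded differences, with $B=\kappa^2s^2$ and $u=\epsilon/2$, gives $Z\leq5\omega s^2/8$ with the stated probability. If $\norm{v}=s$, then $\E\varphi(v)\geq\omega s^2$ by Assumption \ref{sb}, and so $P_nv^2\geq P_n\varphi(v)\geq\omega s^2-Z$.
\end{proof}

\begin{lemma}
\label{multiplier}
In each case of Theorem \ref{main}, and for each $s>r$, the event $\mathcal{B}$ that $2P_n\xi v<-c\,\omega s^2$ for some $v\in V_s$ has probability at most $\delta$.
\end{lemma}

\begin{proof}
In case (a), combine \eqref{quoted} with $\E\xi v\geq0$. In case (b), the processes $P_n\xi v$ and $R_n\xi v$ have the same law, so \eqref{M} suffices because $2/80<1/32$.

In case (c), let $P_n'$ and $R_n'$ refer to an independent copy of the sample, with the same signs. Given a sample in $\mathcal{B}$, pick $v\in V_s$ with $P_n\xi v<-\omega s^2/32$. By \eqref{Med}, with conditional probability at least $1/2$ we have $P_n'\xi v\geq-\omega s^2/160$, and then $(P_n'-P_n)\xi v>\omega s^2/40$. Exchanging each observation with its copy at random shows that $P_n'-P_n$ has the law of $R_n'-R_n$. Hence, by \eqref{M},
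\begin{align*}
\tfrac12Pr(\mathcal{B})&\leq Pr\Big(\sup_{v\in V_s}(R_n'-R_n)\xi v>\omega s^2/40\Big)\\
&\leq2Pr\Big(\sup_{v\in V_s}|R_n\xi v|>\omega s^2/80\Big)\leq\delta/2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $a=c\,\omega$, $b=\omega/4$ and $\eta=\Delta_L+d_n$, so that $a+b\leq3\omega/8$. Since \eqref{lambda} is strict, every $s>r$ close enough to $r$ satisfies
\[
\lambda\rho>as^2+\eta+\max\{0,-\lambda\Delta_\Psi\}\geq as^2+\max\{\eta,-\lambda\Delta_\Psi\}.
\]
By Assumption \ref{conc} and Lemmas \ref{quadratic} and \ref{multiplier}, the sample meets the hypotheses of Lemma \ref{segment} with probability at least $1-\delta-\delta'-\exp(-n\epsilon^2/2)$. This proves the conclusion with $s$ in place of $r$ in \eqref{bound}. As $s\downarrow r$, the events on which that conclusion holds decrease to the event in the theorem. \qed

\end{document}
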